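\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tril}{tril}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}

\title{Comparison and Favard theorems for orthogonality\\ in the complex plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomials orthogonal on complex nodes have a full Hessenberg matrix of recurrence coefficients. We show that its diagonal $a_k$ and subdiagonal $b_k$ alone constrain the nodes as they do on the real line. The real parts of the nodes are majorized by the eigenvalues of the Jacobi matrix with entries $\re a_k$ and $b_k$, with equality only for nodes on a horizontal line. Every node lies in one of the discs $|z-a_k|\le b_k+b_{k+1}$. All values $a_k\in\C$, $b_k>0$ occur. This leads to versions of the theorems of Favard and Blumenthal for measures in the plane with finite moments. For orthogonal rational functions with arbitrary prescribed poles we prove a weaker comparison: a real symmetric rank structured matrix bounds the convex hull and the exponential sums of the nodes. All coefficients again occur, provided that the poles avoid an explicit convex set.
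\end{abstract}

\section{Introduction}
A normalized inner product with $m$ real nodes is equivalent to a Jacobi matrix of order $m$ \cite{GrHa84}. The entries of this matrix are free parameters, which is Favard's theorem, and the location of the nodes can be estimated directly from them. Much of the theory of orthogonal polynomials rests on these two facts \cite{Ch78,Sz75}. There are counterparts on the unit circle \cite{CaMoVe03} and for rational functions on a line or a circle \cite{BGHN99}.

Van Buggenhout, Van Barel and Vandebril \cite{VBVBVa22} treat arbitrary complex nodes and prescribed poles by an inverse eigenvalue problem for a Hessenberg pencil. Its solution has order $m^2$ entries, although the nodes and weights contain only $3m-1$ real parameters. The long recurrence is unavoidable in general \cite{FaMa84}. A tridiagonal pencil is available for bilinear forms \cite{VBVBVa22,BeDeZh10}, but then positivity is lost. We ask how much of the Jacobi theory remains true if the inner product is kept.

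A complex diagonal $a_0,\dots,a_{m-1}$ and a positive subdiagonal $b_1,\dots,b_{m-1}$ also contain $3m-1$ real parameters. They do not determine the nodes. Our main result, Theorem~\ref{thm:main}, says that they nevertheless control them, and that the real line is the extreme case. For polynomials, any nodes $z_i\in\C$, any positive weights and any convex function $\phi$,
\begin{equation}\label{eq:intro}
\sum_{i=1}^m\phi(\re z_i)\le \tr\phi(J),\qquad
J=\begin{bmatrix}\re a_0&b_1\\ b_1&\re a_1&\ddots\\ &\ddots&\ddots&b_{m-1}\\ &&b_{m-1}&\re a_{m-1}\end{bmatrix}.
\end{equation}
No entry above the diagonal of the Hessenberg matrix appears, and no constant is lost. The inequality holds in every direction of the plane. It also holds, in every degree, for the zeros of the orthogonal polynomials of any measure with finite moments. Hence every upper bound for convex eigenvalue sums of Jacobi matrices transfers to the plane. For finite poles we obtain the inequality for $\phi(x)=e^{tx}$, $t\geq0$, with a modified matrix $J$.

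Earlier work on Hessenberg matrices of planar measures relates their asymptotic Toeplitz structure to a conformal map, under assumptions on the measure and its support \cite{EGST11,SaSt14}. Diagonal scaling bounds the spectral radius of a Hessenberg matrix with bounded entries, see for instance \cite{CLPR22}. In our setting this gives a bound on $\max|z_i|$ with a constant that is not sharp. Majorization has been used to compare the zeros of a polynomial with its critical points \cite{Ma05,Pe03}, and to compare zeros of orthogonal polynomials on the line \cite{VA16}. The closest result we know is a theorem of Baernstein, Laugesen and Pritsker \cite{BaLaPr11}: among continua with given capacity and conformal centroid, a segment maximizes the convex means of $\re z$ with respect to equilibrium measure. That theorem and Koebe's one-quarter theorem are limiting cases of Theorem~\ref{thm:main}, whose proof uses only linear algebra. We have not found \eqref{eq:intro} in the literature.

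Section~\ref{sec:problem} defines the coefficients for arbitrary poles and formulates the problems in terms of normal matrices. Section~\ref{sec:poly} proves \eqref{eq:intro} and a Gershgorin theorem for polynomials. Section~\ref{sec:rational} treats finite poles and shows that the coefficients can be prescribed when the poles avoid a convex set determined by the data. Section~\ref{sec:infinite} passes to polynomials for measures with infinite support. The examples in Section~\ref{sec:examples} address sharpness.

\section{Problem definition and reformulation}\label{sec:problem}
Let $m\ge2$, let $z_1,\dots,z_m\in\C$ be distinct, and let $v\in\C^m$ be a unit vector without zero entries. The inner product is
\begin{equation}\label{eq:ip}
(r,s)=\sum_{i=1}^m|v_i|^2\,r(z_i)\overline{s(z_i)}.
\end{equation}
The poles $\xi_1,\dots,\xi_{m-1}\in\C\cup\{\infty\}$ are different from the nodes. With $\mathcal P_k$ the polynomials of degree at most $k$, put
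\[
\pi_k(z)=\prod_{j\le k,\ \xi_j\ne\infty}(z-\xi_j),\qquad \mathcal R_k=\mathcal P_k/\pi_k .
\]
Let $r_0=1,r_1,\dots,r_{m-1}$ be orthonormal with $r_k\in\mathcal R_k$. If all poles are infinite we speak of the \emph{polynomial case}. We then write $p_k$ for $r_k$ and take its leading coefficient positive.

\begin{definition}[Principal coefficients]
The principal coefficients of \eqref{eq:ip} for the given poles are
\[
a_k=(zr_k,r_k),\quad 0\le k\le m-1,\qquad b_k=\dist(zr_{k-1},\mathcal R_{k-1}),\quad 1\le k\le m-1 .
\]
The distance is taken in the norm of \eqref{eq:ip}. We set $b_0=b_m=0$.
\end{definition}

\begin{problem}[Location]\label{prob:loc}
Given only the poles and the principal coefficients, bound the nodes.
\end{problem}

\begin{problem}[Realization]\label{prob:real}
Given poles and numbers $a_k\in\C$, $b_k>0$, decide whether some inner product \eqref{eq:ip} has these principal coefficients.
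\end{problem}

\subsection{Structured normal matrices}
Rows, columns and unit vectors $e_k$ of recurrence matrices are numbered from $0$. Let $Z=\diag(z_1,\dots,z_m)$ and let $Q$ be the unitary matrix with columns $r_k(Z)v$. The \emph{recurrence matrix} is
\[
N=Q^HZQ,\qquad N_{ij}=(zr_j,r_i).
\]
It is normal, its eigenvalues are the nodes, and the Hessenberg pencil $(H,K)$ of \cite{VBVBVa22} satisfies $NK=H$. For $1\le k\le m-1$ we partition
\begin{equation}\label{eq:blocks}
N=\begin{bmatrix}A_k&C_k\\ B_k&D_k\end{bmatrix},\qquad A_k\in\C^{k\times k}.
\end{equation}
Then $a_k=N_{kk}$, and $b_k$ is the norm of the last column of $B_k$. We use this to define $a_k$ and $b_k$ for any square matrix. In the polynomial case $N$ is Hessenberg with subdiagonal $b_k>0$.

The next lemma is a form of the known semiseparable-plus-diagonal structure \cite{VBFaGeMa05}.

\begin{lemma}\label{lem:structure}
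A matrix $N\in\C^{m\times m}$ is the recurrence matrix of an inner product \eqref{eq:ip} for the poles $\xi_k$, with some choice of the phases of the $r_k$, if and only if
\begin{enumerate}
\item[(i)] $N$ is normal and no pole is an eigenvalue of $N$;
\item[(ii)] every $B_k$ has rank one;
\item[(iii)] for every $k$, the range of $B_k$ contains the first unit vector if $\xi_k=\infty$, and the first column of $D_k-\xi_kI$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N$ be a recurrence matrix. Then (i) is clear. The space $\mathcal R_{k-1}+z\mathcal R_{k-1}=\mathcal P_k/\pi_{k-1}$ has dimension $k+1$ on the nodes, which gives (ii). It contains $r_k$ if $\xi_k=\infty$, and $(z-\xi_k)r_k$ otherwise, which gives (iii).

Conversely, assume (i)--(iii) and put $E_k=\operatorname{span}\{e_0,\dots,e_k\}$. We claim that $E_k=\{r(N)e_0:r\in\mathcal R_k\}$. This is clear for $k=0$. If it holds for $k-1$, then
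\[
F_k:=E_{k-1}+NE_{k-1}=\{r(N)e_0:r\in\mathcal P_k/\pi_{k-1}\},
\]
and $\dim F_k=k+1$ by (ii). By (iii), $E_k\subseteq F_k$ if $\xi_k=\infty$, and $(N-\xi_kI)E_k\subseteq F_k$ otherwise. Both inclusions are equalities by dimension, and the claim follows.

In particular $e_0$ is a cyclic vector of $N$. Hence $N=Q^HZQ$ with distinct $z_i$, and $v=Qe_0$ has no zero entry. The functions $r_k\in\mathcal R_k$ with $r_k(N)e_0=e_k$ are orthonormal and have recurrence matrix $N$.
\end{proof}

\subsection{The comparison matrix}
Let $N$ satisfy (ii), and write $B_k=u_kw_k^H$ with $\|u_k\|=1$. Removing the first row of $B_k$ leaves the first $k$ columns of $B_{k+1}$. The phases of $u_2,u_3,\dots$ can therefore be chosen such that, for $k\le m-2$,
\begin{equation}\label{eq:gen}
u_k=\begin{bmatrix}\gamma_k\\ s_ku_{k+1}\end{bmatrix},\qquad
w_{k+1}=\begin{bmatrix}s_kw_k\\ \eta_{k+1}\end{bmatrix},\qquad s_k\ge0,\quad |\eta_{k+1}|=b_{k+1}.
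\end{equation}
Moreover $|w_1|=b_1$. Put $\gamma_{m-1}=u_{m-1}$, $s_{m-1}=0$ and $c_k=|\gamma_k|=(1-s_k^2)^{1/2}$. Then
\[
|N_{ij}|=c_i\,s_{i-1}\cdots s_{j+1}\,b_{j+1},\qquad i>j,
\]
where an empty product equals $1$. For a recurrence matrix and $k\le m-2$, condition (iii) gives
\begin{equation}\label{eq:s}
s_k=0\quad\text{if }\xi_k=\infty,\qquad
s_k=\frac{b_{k+1}}{\sqrt{|a_k-\xi_k|^2+b_{k+1}^2}}\quad\text{otherwise}.
\end{equation}
The only exception is the case $a_k=\xi_k$, $b_{k+1}=0$, where $s_k$ must be taken from \eqref{eq:gen}. It cannot occur if $\xi_k$ lies outside the convex hull of the nodes.

\begin{definition}[Comparison matrix]\label{def:J}
For $\theta\in\R$, let $J(\theta)$ be the real symmetric matrix with
\[
J(\theta)_{kk}=\re(e^{-i\theta}a_k),\qquad
J(\theta)_{kj}=\frac{1+c_k}{2}\,s_{k-1}\cdots s_{j+1}\,b_{j+1},\quad k>j.
\]
The \emph{comparison region} is the convex set
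\[
\Omega=\{z\in\C:\re(e^{-i\theta}z)\le\lambda_{\max}(J(\theta))\text{ for all }\theta\}.
\]
\end{definition}
In the polynomial case $J(\theta)$ is the Jacobi matrix with diagonal $\re(e^{-i\theta}a_k)$ and off-diagonal $b_k$.

We write $\re M=(M+M^H)/2$, and $\lambda(M)$ for the vector of eigenvalues. For $x,y\in\R^n$, the majorization $x\prec y$ means that $\sum\phi(x_i)\le\sum\phi(y_i)$ for all convex $\phi:\R\to\R$. We use two standard facts \cite{Bh97}. The function $M\mapsto\tr\phi(M)$ is convex on Hermitian matrices, and $\re\lambda(M)\prec\lambda(\re M)$ for every square matrix $M$.

\section{Orthogonal polynomials}\label{sec:poly}
In this section all poles are infinite. The main theorem does not require a discrete measure. Let $\mu$ be a probability measure on $\C$ with finite moments and at least $n$ points in its support. Let $p_0,\dots,p_{n-1}$ be its orthonormal polynomials and put
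\[
N_n=[(zp_j,p_i)]_{i,j=0}^{n-1}.
\]
This matrix is Hessenberg, with diagonal $a_k$ and subdiagonal $b_k>0$. Its eigenvalues are the zeros of the monic polynomial of degree $n$ that is orthogonal to $\mathcal P_{n-1}$. Let $J_n(\theta)$ be its comparison matrix. For \eqref{eq:ip} and $n=m$ we have $N_n=N$, and these zeros are the nodes.

\subsection{Majorization}
\begin{theorem}\label{thm:main}
Let $\mu$ and $n$ be as above and let $\theta\in\R$. Then $\re(e^{-i\theta}N_n)$ is a convex combination of matrices unitarily similar to the Jacobi matrix $J_n(\theta)$. Consequently
\begin{equation}\label{eq:major}
\re\big(e^{-i\theta}\lambda(N_n)\big)\prec\lambda\big(\re(e^{-i\theta}N_n)\big)\prec\lambda(J_n(\theta)).
\end{equation}
For the inner product \eqref{eq:ip} and $n=m$, the following are equivalent:
\begin{enumerate}
\item[(a)] the nodes lie on a line with direction $e^{i\theta}$;
\item[(b)] the numbers $\re(e^{-i\theta}z_j)$ are the eigenvalues of $J(\theta)$;
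\item[(c)] $\max_j\re(e^{-i\theta}z_j)=\lambda_{\max}(J(\theta))$.
\end{enumerate}
\end{theorem}

The proof combines two lemmas. We use the partition \eqref{eq:blocks} also for $N_n$. Let $h_k$ be the first column of $C_k$ and put $X_k=\re A_k$.

It is classical that the two corners of a normal matrix have equal Frobenius norms, see \cite{BhCh06}. The first lemma compares them on each eigenvector of $X_k$ separately. Behind it is the vanishing of a commutator on the eigenvectors of one factor, a device familiar from hyponormal operators \cite{Pu67}.

\begin{lemma}\label{lem:key}
Let $N$ be a normal matrix or one of the matrices $N_n$. If $y$ is an eigenvector of $X_k$, then
\[
|y^Hh_k|\le\|B_ky\|.
\]
\end{lemma}
\begin{proof}
Extend $y$ by zeros to a vector $\tilde y$. Then $\|N^H\tilde y\|\le\|N\tilde y\|$. For normal $N$ this is an equality. For $N=N_n$, the polynomial $f=\sum_{j<k}y_jp_j$ has degree at most $n-2$, so Bessel's inequality gives $\|N\tilde y\|=\|zf\|=\|\bar zf\|\ge\|N^H\tilde y\|$. In both cases
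\[
\|A_k^Hy\|^2+|y^Hh_k|^2\le\|A_ky\|^2+\|B_ky\|^2 .
\]
Write $A_k=X_k+iY$ with $Y$ Hermitian, and let $X_ky=\rho y$. Since $\rho$ and $y^HYy$ are real, both $\|A_ky\|^2$ and $\|A_k^Hy\|^2$ equal $\rho^2\|y\|^2+\|Yy\|^2$.
\end{proof}

For $N_n$ we have $\|B_ky\|=b_k|y^He_{k-1}|$. Summing the squares over an orthonormal eigenbasis gives
\begin{equation}\label{eq:h}
\|h_k\|\le b_k .
\end{equation}

\begin{lemma}\label{lem:average}
Let $X$ be Hermitian, and let $x,w$ satisfy $|y^Hx|\le|y^Hw|$ for every eigenvector $y$ of $X$. Then there are unitary matrices $U_+,U_-$ that commute with $X$ and satisfy $x=\frac12(U_+w+U_-w)$.
\end{lemma}
\begin{proof}
Take an orthonormal eigenbasis $y_l$ and write $y_l^Hx=d_l\,y_l^Hw$ with $|d_l|\le1$. Each $d_l$ is the midpoint of two points $\omega_l^\pm$ of the unit circle. Put $U_\pm=\sum_l\omega_l^\pm y_ly_l^H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
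Rotating $\mu$ by $e^{-i\theta}$ replaces $N_n$ by a diagonal unitary conjugate of $e^{-i\theta}N_n$. We may therefore take $\theta=0$. Write $J=J_n(0)$, and let $J^{(k)}$ be its trailing submatrix on the indices $k,\dots,n-1$. We pass from $J$ to $\re N_n$ one column at a time. Define
\[
M_k=\begin{bmatrix}X_k&b_ke_{k-1}e_0^\top\\ b_ke_0e_{k-1}^\top&J^{(k)}\end{bmatrix},\quad 1\le k\le n-1,\qquad M_n=\re N_n .
\]
Then $M_1=J$. The matrix $M_{k+1}$ differs from $M_k$ only in the part of column $k$ above the diagonal and in the corresponding row. There $b_ke_{k-1}$ is replaced by
\[
x_k=\tfrac12(b_ke_{k-1}+h_k).
\]
By Lemma~\ref{lem:key}, $|y^Hx_k|\le b_k|y^He_{k-1}|$ for every eigenvector $y$ of $X_k$. Lemma~\ref{lem:average} provides unitary matrices $U_\pm$ that commute with $X_k$ and satisfy $x_k=\frac12b_k(U_++U_-)e_{k-1}$. Conjugation by $W_\pm=U_\pm\oplus I$ preserves both diagonal blocks of $M_k$. Hence
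\begin{equation}\label{eq:step}
M_{k+1}=\tfrac12\left(W_+M_kW_+^H+W_-M_kW_-^H\right).
\end{equation}
Iterating \eqref{eq:step} proves the first assertion. The two facts quoted after Definition~\ref{def:J} give \eqref{eq:major}.

Now let $n=m$. If the nodes have a common imaginary part $\eta$, then $N-i\eta I$ is Hermitian and Hessenberg, so it equals $J$. Thus (a) implies (b), and clearly (b) implies (c).

Assume (c) and put $\lambda=\lambda_{\max}(J)$. By \eqref{eq:step}, $\lambda_{\max}(M_k)$ is nonincreasing in $k$. Its last value is $\max_j\re z_j$, so it equals $\lambda$ for all $k$. The eigenvalue $\lambda$ of $J$ is simple and has a positive eigenvector $\varphi$.

Suppose that $M_k=J$, and split $\varphi=(\varphi',\varphi'')$ with $\varphi'\in\R^k$. A unit eigenvector of $M_{k+1}$ for $\lambda$ maximizes both quadratic forms on the right of \eqref{eq:step}. It is therefore a multiple of $(U_+\varphi',\varphi'')$ and of $(U_-\varphi',\varphi'')$. Since $\varphi''\neq0$, we get $U_+\varphi'=U_-\varphi'$. Apply $\lambda I-X_k$ and use $(\lambda I-X_k)\varphi'=b_k\varphi_ke_{k-1}$. This gives $U_+e_{k-1}=U_-e_{k-1}$, so $\|x_k\|=b_k$. By \eqref{eq:h} this forces $h_k=b_ke_{k-1}$, and hence $M_{k+1}=J$.

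By induction $N=J+i\diag(\im a_k)$. As $N$ is normal, the two terms commute, so $b_k(\im a_k-\im a_{k-1})=0$ for all $k$. Thus $\im a_k$ is constant and (a) holds.
\end{proof}

Every Jacobi matrix is a recurrence matrix. Therefore no bound on $\sum\phi(\re z_i)$ in terms of $\re a_k$ and $b_k$ can improve on \eqref{eq:intro}, for any convex $\phi$.

One consequence is that nodes and principal coefficients have the same size in every symmetric norm, uniformly in $m$ and in the weights. A norm on $\C^m$ is symmetric if it depends only on the moduli of the entries and is invariant under permutations.

\begin{corollary}\label{cor:norm}
In the polynomial case, let $z=(z_j)$, $a=(a_k)$ and $b=(b_1,\dots,b_{m-1},0)$. For every symmetric norm $\Phi$,
\[
\max\{\Phi(a),\Phi(b)\}\le\Phi(z)\le\frac\pi2\big(\Phi(a)+2\Phi(b)\big).
\]
\end{corollary}
\begin{proof}
Applying $\Phi$ to the singular values defines a unitarily invariant norm \cite{Bh97}, whose value at $N$ is $\Phi(z)$. Let $\Delta_t=\diag(e^{ikt})$. The diagonal and subdiagonal parts of $N$ are the means over $t\in[0,2\pi]$ of $\Delta_tN\Delta_t^H$ and of $e^{-it}\Delta_tN\Delta_t^H$. This gives the lower bound. By \eqref{eq:major} and the triangle inequality,
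\[
\Phi(\re(e^{-i\theta}z))\le\Phi(\lambda(J(\theta)))\le\Phi(a)+2\Phi(b).
\]
The mean of $|\re(e^{-i\theta}z_j)|$ over $\theta$ is $\frac2\pi|z_j|$, so the upper bound follows by convexity.
\end{proof}

\subsection{Inclusion discs}
Theorem~\ref{thm:main} confines the nodes to the convex set $\Omega$. There is also an inclusion that need not be convex: the Gershgorin discs may be drawn as if $N$ were symmetric and tridiagonal. The proof uses the square root transformation. This is the classical step from the area theorem to Koebe's theorem \cite{Po75}, and on the real line it underlies the theory of chain sequences \cite{Ch78}.

\begin{theorem}\label{thm:discs}
In the polynomial case, for every node $z_j$ there is a vector $x$ with positive entries such that
\begin{equation}\label{eq:chain}
\sum_{k=0}^{m-1}|z_j-a_k|\,x_k^2\le2\sum_{k=1}^{m-1}b_kx_{k-1}x_k .
\end{equation}
In particular $|z_j-a_k|\le b_k+b_{k+1}$ for some $k$.
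\end{theorem}
\begin{proof}
After a translation, $z_j=0$. Consider the inner product with mass $|v_j|^2$ at $0$ and mass $|v_i|^2/2$ at each of the points $\pm\sqrt{z_i}$, $i\ne j$. It has $2m-1$ distinct nodes. Let $q_l$ be its orthonormal polynomials and $G$ its recurrence matrix, with subdiagonal $\beta_1,\dots,\beta_{2m-2}>0$. Put $\beta_0=\beta_{2m-1}=0$.

By symmetry $q_l$ has the parity of $l$. Hence $G_{ll}=0$ and $q_{2k}(\zeta)=p_k(\zeta^2)$, so that $N_{kl}=(G^2)_{2k,2l}$. Since $G$ is Hessenberg,
\[
b_k=\beta_{2k-1}\beta_{2k},\qquad a_k=\beta_{2k}G_{2k-1,2k}+\beta_{2k+1}G_{2k,2k+1},
\]
where terms containing $\beta_0$ or $\beta_{2m-1}$ are omitted. Inequality \eqref{eq:h} for $G$ gives $|G_{l-1,l}|\le\beta_l$. Thus $|a_k|\le\beta_{2k}^2+\beta_{2k+1}^2$, and for real $x$
\[
\sum_{k=0}^{m-1}|a_k|x_k^2-2\sum_{k=1}^{m-1}b_kx_{k-1}x_k\le\sum_{k=1}^{m-1}(\beta_{2k-1}x_{k-1}-\beta_{2k}x_k)^2 .
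\]
The right side vanishes for $x_0=1$, $x_k=x_{k-1}\beta_{2k-1}/\beta_{2k}$. This proves \eqref{eq:chain}. The right side of \eqref{eq:chain} is at most $\sum_k(b_k+b_{k+1})x_k^2$, which gives the last assertion.
\end{proof}

\section{Orthogonal rational functions}\label{sec:rational}
For finite poles $B_k$ can have several nonzero rows. A conjugation as in \eqref{eq:step} would change all of them, so the averaging argument is not available. Lemma~\ref{lem:key} still applies, and we use it to compare power series instead.

\subsection{Location of the nodes}
The next theorem addresses Problem~\ref{prob:loc}. By Lemma~\ref{lem:structure} it covers all nodes, weights and poles.

\begin{theorem}\label{thm:rational}
Let $N\in\C^{m\times m}$ be normal with eigenvalues $z_j$, and let every block $B_k$ have rank one. Then, for all $\theta\in\R$ and $t\ge0$,
\begin{equation}\label{eq:exp}
\sum_{j=1}^m\exp\big(t\re(e^{-i\theta}z_j)\big)\le\tr\exp(tJ(\theta)).
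\end{equation}
In particular all $z_j$ lie in $\Omega$.
\end{theorem}
\begin{proof}
Replacing $N$ by $e^{-i\theta}N+\rho I$, with $\rho$ real, does not change $b_k$, $c_k$ or $s_k$. The shift multiplies both sides of \eqref{eq:exp} by $e^{t\rho}$. We may thus assume that $\theta=0$ and that $X=X_m:=\re N$ is positive semidefinite. Then every $X_k$ is positive semidefinite, and $\alpha_k:=\re a_k\ge0$.

Put $\kappa_k=(1+c_k)/2$. The part of column $k$ of $X$ above the diagonal is $x_k=\frac12(\bar\gamma_kw_k+h_k)$. Since $\|B_ky\|=|y^Hw_k|$, Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:dom}
|y^Hx_k|\le\kappa_k|y^Hw_k|\qquad\text{for every eigenvector $y$ of $X_k$}.
\end{equation}

For formal power series in $\zeta$, write $f\ll g$ if the modulus of each coefficient of $f$ is at most the corresponding coefficient of $g$. This relation is preserved by sums and products. Define
\[
R_k=(I-\zeta X_k)^{-1},\qquad g_k=w_k^HR_kw_k,\qquad \delta_k=1-\zeta\alpha_k-\zeta^2x_k^HR_kx_k .
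\]
Expand in an eigenbasis of $X_k$. The eigenvalues are nonnegative, so \eqref{eq:dom} gives
\begin{equation}\label{eq:series}
x_k^HR_kx_k\ll\kappa_k^2g_k,\qquad w_k^HR_kx_k\ll\kappa_kg_k,\qquad x_k^HR_kw_k\ll\kappa_kg_k .
\end{equation}
The series $\delta_k$ is the Schur complement of $I-\zeta X_k$ in $I-\zeta X_{k+1}$. Block inversion and \eqref{eq:gen} give, for $k\le m-2$,
\[
g_{k+1}=s_k^2g_k+\frac{(\bar\eta_{k+1}+\zeta s_kw_k^HR_kx_k)(\eta_{k+1}+\zeta s_kx_k^HR_kw_k)}{\delta_k}.
\]

Make the same construction for $J=J(0)$, replacing $w_k$ by the vector $\hat w_k$ of the moduli of its entries. The part of column $k$ of $J$ above the diagonal is exactly $\kappa_k\hat w_k$. The resulting series satisfy
\[
\hat\delta_k=1-\zeta\alpha_k-\zeta^2\kappa_k^2\hat g_k,\qquad
\hat g_{k+1}=s_k^2\hat g_k+\frac{(b_{k+1}+\zeta s_k\kappa_k\hat g_k)^2}{\hat\delta_k}.
\]
We have $g_1=\hat g_1=b_1^2/(1-\zeta\alpha_0)$. If $g_k\ll\hat g_k$, then \eqref{eq:series} gives $1-\delta_k\ll1-\hat\delta_k$, and therefore
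\begin{equation}\label{eq:delta}
1/\delta_k\ll1/\hat\delta_k,\qquad -\log\delta_k\ll-\log\hat\delta_k .
\end{equation}
For $k\le m-2$ the two recurrences and \eqref{eq:series} then give $g_{k+1}\ll\hat g_{k+1}$. So \eqref{eq:delta} holds for $1\le k\le m-1$.

Finally,
\[
\sum_{p\ge1}\frac{\zeta^p}{p}\tr X^p=-\log\det(I-\zeta X)=-\log(1-\zeta\alpha_0)-\sum_{k=1}^{m-1}\log\delta_k,
\]
and likewise for $J$. Hence $\tr X^p\le\tr J^p$ for all integers $p\ge0$. The eigenvalues of $X$ are $\re z_j$, so summing the exponential series proves \eqref{eq:exp}. Letting $t\to\infty$ gives $\max_j\re z_j\le\lambda_{\max}(J)$.
\end{proof}

\begin{corollary}\label{cor:hull}
Let $\beta=\max_kb_k$ and suppose that $\sigma=\max_ks_k<1$. Then every point of $\Omega$, and so every node, lies within distance $2\beta/(1-\sigma)$ of the convex hull of $a_0,\dots,a_{m-1}$.
\end{corollary}
\begin{proof}
Off the diagonal, $0\le J(\theta)_{kj}\le\beta\sigma^{|k-j|-1}$. Hence, for all $\theta$,
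\[
\lambda_{\max}(J(\theta))\le\max_k\re(e^{-i\theta}a_k)+2\beta/(1-\sigma).\qedhere
\]
\end{proof}

For polynomials the same argument also takes the weights into account.

\begin{corollary}
In the polynomial case, for all $\theta\in\R$ and $t\ge0$,
\[
\sum_{j=1}^m|v_j|^2\exp\big(t\re(e^{-i\theta}z_j)\big)\le e_0^\top\exp(tJ(\theta))e_0 .
\]
\end{corollary}
\begin{proof}
In the proof of Theorem~\ref{thm:rational}, $1/\delta_{m-1}$ is the last diagonal entry of $(I-\zeta X)^{-1}$. By \eqref{eq:delta}, the last diagonal entry of $e^{tX}$ is at most that of $e^{tJ}$. Apply this to $PN^\top P$, where $P$ reverses the order of the coordinates. This matrix is normal and Hessenberg, and its diagonal and subdiagonal are those of $N$ in reverse order.
\end{proof}

\subsection{Existence of the inner product}
We turn to Problem~\ref{prob:real}. Poles and numbers $a_k\in\C$, $b_k>0$ determine $s_1,\dots,s_{m-2}$ by \eqref{eq:s}. With $s_{m-1}=0$ they determine $J(\theta)$ and $\Omega$, without reference to an inner product.

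\begin{theorem}\label{thm:favard}
Let $a_0,\dots,a_{m-1}\in\C$, $b_1,\dots,b_{m-1}>0$ and poles $\xi_1,\dots,\xi_{m-1}$ be given. If no pole lies in $\Omega$, then these numbers are the principal coefficients of an inner product \eqref{eq:ip} for these poles.

The hypothesis always holds in the polynomial case. It also holds if every finite pole has distance at least $3\max_kb_k$ from the convex hull of the $a_k$.
\end{theorem}

The proof requires the completion of a triangular matrix to a normal one, a problem studied by Ikramov \cite{Ik96} and Friedland \cite{Fr02}. We claim no novelty for the following lemma and include a short proof for completeness. Let $\tril M$ be the lower triangular part of $M$, including the diagonal.

\begin{lemma}\label{lem:completion}
Every lower triangular $L\in\C^{m\times m}$ equals $\tril N$ for some normal $N$.
\end{lemma}
\begin{proof}
Consider pairs $(U,\Lambda)$ with $U$ unitary, $\Lambda$ complex diagonal and $\|\Lambda\|_F=1$. The compact $m$-dimensional group of unitary monomial matrices $G$ acts freely by $(U,\Lambda)\mapsto(UG,G^H\Lambda G)$. The quotient $\mathcal M$ is a compact manifold without boundary, of dimension $m^2+m-1$. The unit sphere $\mathcal S$ of the space of complex lower triangular matrices has the same dimension. A triangular normal matrix is diagonal, so $\tril(U\Lambda U^H)\neq0$. Hence
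\[
F:\mathcal M\to\mathcal S,\qquad F[U,\Lambda]=\frac{\tril(U\Lambda U^H)}{\|\tril(U\Lambda U^H)\|_F}
\]
is well defined and smooth.

Let $\Delta\in\mathcal S$ be diagonal with distinct entries. If $F[U,\Lambda]=\Delta$, then $U\Lambda U^H$ is upper triangular, hence equal to $\Delta$, and $U$ is monomial. So $[I,\Delta]$ is the only preimage. At this point the derivative of $F$ sends a skew-Hermitian $S$ and a diagonal $E$ tangent to the sphere to $\tril(S\Delta-\Delta S)+E$. The entries below the diagonal are $S_{ij}(\Delta_{jj}-\Delta_{ii})$, so the derivative is onto.

The number of preimages of a regular value has constant parity \cite[\S4]{Mi65}, and here it is odd. A point outside the image would be a regular value with no preimage. Thus $F$ is onto, and the lemma follows by scaling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:favard}]
Put $u_{m-1}=1$. For $k=m-2,\dots,1$ define the unit vector $u_k$ by the first formula in \eqref{eq:gen}, where $\gamma_k=1$ if $\xi_k=\infty$ and
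\[
\gamma_k=\frac{a_k-\xi_k}{\sqrt{|a_k-\xi_k|^2+b_{k+1}^2}}
\]
otherwise. Let $L$ be lower triangular with diagonal $a_k$, and let the part of column $k-1$ below the diagonal be $b_ku_k$. By Lemma~\ref{lem:completion} there is a normal $N$ with $\tril N=L$.

By construction the range of $B_k$ is spanned by $u_k$. Conditions (ii) and (iii) of Lemma~\ref{lem:structure} hold, and the comparison region of $N$ is $\Omega$. By Theorem~\ref{thm:rational} the eigenvalues of $N$ lie in $\Omega$, so none of them is a pole. This is condition (i), and $N$ is a recurrence matrix with the given coefficients.

Under the distance condition, \eqref{eq:s} gives $\sigma\le1/\sqrt{10}$. Then $2/(1-\sigma)<3$, and Corollary~\ref{cor:hull} shows that no pole lies in $\Omega$.
\end{proof}

\section{Measures with infinite support}\label{sec:infinite}
We return to polynomials. A probability measure $\mu$ on $\C$ with finite moments and infinite support has infinite sequences of principal coefficients. If they are bounded, $J(\theta)$ denotes the corresponding Jacobi operator on $\ell^2$. We write $x_+=\max\{x,0\}$.

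\begin{theorem}\label{thm:infinite}
Let $a_k\in\C$, $k\ge0$, and $b_k>0$, $k\ge1$, be arbitrary sequences.
\begin{enumerate}
\item[(i)] They are the principal coefficients of a probability measure on $\C$ with finite moments and infinite support.
\item[(ii)] Any such measure $\mu$ has compact support if and only if both sequences are bounded. In that case
\[
\max\{\sup|a_k|,\sup b_k\}\le\max_{z\in\supp\mu}|z|\le\sup|a_k|+2\sup b_k .
\]
\item[(iii)] If both sequences are bounded, then for any such $\mu$ and all $\theta,t\in\R$,
\[
\sum_{z\in\supp\mu}\big(\re(e^{-i\theta}z)-t\big)_+\le\tr\,(J(\theta)-t)_+ .
\]
If the right side is finite, $\supp\mu$ has no accumulation point in the half-plane $\re(e^{-i\theta}z)>t$.
\end{enumerate}
\end{theorem}
\begin{proof}
For any measure with finite moments and more than $j$ points of support,
\begin{equation}\label{eq:moments}
\int|z|^{2j}\,d\mu=\|N_{j+1}^{\,j}e_0\|^2\le\big(\|J_{j+1}(0)\|+\|J_{j+1}(\pi/2)\|\big)^{2j},
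\end{equation}
by Theorem~\ref{thm:main} applied to the real and imaginary parts of $N_{j+1}$.

(i) Theorem~\ref{thm:favard} gives measures $\mu_m$ with $m$ nodes whose coefficients are the initial parts of the sequences. By \eqref{eq:moments} each absolute moment is bounded in $m$. A subsequence therefore converges weakly, together with all moments, to a probability measure $\mu$. The Gram determinant of $1,z,\dots,z^n$ for $\mu_m$ equals $\prod_{k=1}^n(b_1\cdots b_k)^2$ whenever $m>n$. It has the same positive value for $\mu$, so $\mu$ has infinite support. Each principal coefficient is a continuous function of finitely many moments as long as these determinants are positive. Hence $\mu$ has the given coefficients.

(ii) The lower bound follows from $|a_k|,b_{k+1}\le\|zp_k\|$. If the sequences are bounded, \eqref{eq:moments} gives $\int|z|^{2j}d\mu\le C^{2j}$ for all $j$, so the support is compact. The upper bound follows from (iii), proved next, with $t=\sup|a_k|+2\sup b_k$.

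(iii) We may take $\theta=0$ and assume that $\tau=\tr(J(0)-t)_+$ is finite. Let $S$ be multiplication by $z$ on the closure of the polynomials in $L^2(\mu)$. It is bounded because the support is compact. For a bounded Hermitian operator $T$,
\begin{equation}\label{eq:var}
\tr(T-t)_+=\sup\sum_l\big((Tf_l,f_l)-t\big),
\end{equation}
where the supremum is over finite orthonormal families, which may be taken from any dense subspace. By \eqref{eq:major} and \eqref{eq:var},
\[
\tr(\re N_n-t)_+\le\tr(J_n(0)-t)_+\le\tau
\]
for all $n$. Hence $\tr(\re S-t)_+\le\tau$.

In particular $K=(\re S-t)_+$ is compact. Since $\re(S-K)\le t$, the spectrum of $S-K$ misses the half-plane $\re z>t$. By the analytic Fredholm theorem, the spectrum of $S$ has no accumulation point in this half-plane.

The support of $\mu$ lies in the spectrum of $S$. Indeed, if $S-\lambda$ is invertible, then $(S-\lambda)^{-j}1=(z-\lambda)^{-j}$ almost everywhere. Thus $\int|z-\lambda|^{-2j}d\mu\le C^{2j}$ for all $j$, and $\mu$ vanishes near $\lambda$.

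Every $\lambda\in\supp\mu$ with $\re\lambda>t$ is therefore an isolated point of the spectrum and a mass point. Its Riesz projection maps $1$ to the indicator function of $\{\lambda\}$, so this function lies in the closure of the polynomials. The normalized indicators are orthonormal eigenvectors of $S$. Using them in \eqref{eq:var} with $T=\re S$ proves the inequality.
\end{proof}

On the real line, the following statement is Blumenthal's theorem on the part of the support outside the limiting interval \cite{Ch78}.

\begin{corollary}\label{cor:blumenthal}
Let $\mu$ be a probability measure on $\C$ with finite moments and infinite support. If $a_k\to a\in\C$ and $b_k\to b<\infty$, then $\supp\mu$ is compact and all its accumulation points lie in the disc $|z-a|\le2b$.
\end{corollary}
\begin{proof}
By Weyl's theorem, the essential spectrum of $J(\theta)$ has maximum $\re(e^{-i\theta}a)+2b$. The right side in Theorem~\ref{thm:infinite}(iii) is finite for every larger $t$. The corresponding half-planes cover the exterior of the disc.
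\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Polynomials}
Take $a_k=0$ and $b_k=1$. These coefficients belong to the $m$th roots of unity with equal weights, for which $N$ is the cyclic shift. They also belong to the Gauss rule for the Chebyshev weight of the second kind on $[-2,2]$, and to all its rotations. So the inner product in Theorem~\ref{thm:favard} need not be unique. Here $\Omega$ is the disc of radius $2\cos(\pi/(m+1))$, and every point of its boundary is a node of one of these inner products. The rotated Chebyshev weights themselves show that the constant $2$ in Theorem~\ref{thm:infinite}(ii) and the disc in Corollary~\ref{cor:blumenthal} cannot be reduced.

Next let $\mu$ be normalized arc length on an analytic Jordan curve with exterior conformal map $\psi(w)=w+O(1/w)$. A constant multiple of $f\mapsto(f\circ\psi)\sqrt{\psi'}$ maps $L^2(\mu)$ unitarily onto $L^2$ of the unit circle. By Szeg\H{o}'s asymptotics \cite[Ch.~XVI]{Sz75}, it sends $p_k$ to $w^k+O(\rho^k)$ for some $\rho<1$. Thus $a_k\to0$ and $b_k\to1$. Moreover $\re N_n$ differs from the Toeplitz matrix with symbol $\re\psi$ by a matrix of bounded Frobenius norm. The eigenvalues of Hermitian Toeplitz matrices are asymptotically distributed like the values of the symbol \cite{GrSz58}. Dividing the second inequality of \eqref{eq:major} by $n$ and passing to the limit gives
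\[
\int_0^{2\pi}\phi(\re\psi(e^{it}))\,dt\le\int_0^{2\pi}\phi(2\cos t)\,dt\qquad\text{for all convex }\phi .
\]
Approximation by level curves extends this to any continuum of capacity one with conformal centroid $0$. This is the inequality of \cite{BaLaPr11}. Applied in all directions, it shows that the continuum lies in $|z|\le2$, which is a form of Koebe's theorem \cite{Po75}.

\subsection{Rational functions}
Suppose that the nodes are real and that every finite pole is real and lies to their left. Then $N$ is Hermitian, and $a_k>\xi_k$ for each finite pole. By Lemma~\ref{lem:structure}(iii), the phases of the $r_k$ can be chosen successively such that all off-diagonal entries of $N$ are nonnegative. The matrix $J(0)-N$ then has zero diagonal and entries $\frac12(1-c_k)s_{k-1}\cdots s_{j+1}b_{j+1}$ for $k>j$. Since $1-c_k\le s_k^2$, we obtain, in the notation of Corollary~\ref{cor:hull},
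\[
0\le\lambda_{\max}(J(0))-\max_jz_j\le\frac{\beta\sigma^2}{1-\sigma}.
\]
For such data the bound on the largest node is thus exact up to second order in $\sigma$.

One might hope to remove this error by using $c_k$ instead of $(1+c_k)/2$ in Definition~\ref{def:J}, that is, by using the entries $|N_{kj}|$ themselves. For complex nodes this fails. Let $p=\cos\varepsilon$ and $q=\sin\varepsilon$ with small $\varepsilon>0$, and put
\[
N=\begin{bmatrix}-pq&p^2&-q\\ -q^2&pq&p\\ p&q&0\end{bmatrix},\qquad
\widetilde J=\begin{bmatrix}-pq&q^2&p\\ q^2&pq&q\\ p&q&0\end{bmatrix}.
\]
The matrix $N$ is a cyclic permutation matrix conjugated by a plane rotation, so its eigenvalues are the cube roots of unity. By Lemma~\ref{lem:structure} it is a recurrence matrix for the poles $\xi_1=\tan\varepsilon$, $\xi_2=\infty$. At $\varepsilon=0$ the largest eigenvalue of $\widetilde J$ is $1$. It is simple, with eigenvector $(1,0,1)^\top/\sqrt2$. Hence $\lambda_{\max}(\widetilde J)=1-\varepsilon/2+O(\varepsilon^2)$, which is smaller than the node $1$.

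\section{Conclusion}
Orthogonal polynomials in the plane have in general no three-term recurrence, but their zeros and nodes obey the bounds that such a recurrence would impose on convex sums. The diagonal and subdiagonal of the Hessenberg matrix can be prescribed freely. The associated Jacobi matrices majorize the nodes in every direction, with equality exactly for nodes on a line in that direction.

For rational functions we proved less. The comparison covers the convex hull and exponential sums, and existence requires the poles to avoid $\Omega$. The last example shows that the literal extension of Theorem~\ref{thm:main} to finite poles is false. We do not know whether the nodes are bounded by an absolute constant times $\max_k|a_k|+\max_k\|B_k\|$ for all poles. It also remains open how to compute the inner product of Theorem~\ref{thm:favard} efficiently.

\end{document}
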